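# The Trembling-Hand Limit of Boosting in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting reduces reinforcement learning to weak learning, provided that the base policy class contains a greedy improvement of every *boosted* policy. Reductions to strong learning need this only for *mixtures* of base policies. We ask what an $\alpha$-weak learner achieves under this older assumption.

The answer is the optimal value of an agent with a trembling hand, whose action is replaced by a random one with probability $1-\alpha$. Under standard coverage conditions, a plain mixture of weak policies attains this value efficiently. Competing with any steadier hand takes exponentially many episodes or oracle calls in the horizon, and is NP-hard when the learner's code is given. This holds even when every policy covers every other policy and a strong learner solves the problem efficiently.

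More generally, if completeness holds for ensembles that amplify their weak policies by a factor $\lambda$, the attainable steadiness is exactly $\min\{1,\lambda\alpha\}$.

## 1 Introduction

In supervised learning, a weak learner can do whatever a strong learner can [14]. Brukhim, Hazan and Singh [2] carried this principle to Markov decision processes (MDPs). Conservative Policy Iteration (CPI) [9] finds a near-optimal policy by calling an accurate learner for a policy class $\Pi$. Their algorithm does so with a learner that obtains only an $\alpha$ fraction of the best advantage over random guessing.

The two guarantees have different hypotheses. Both assume *policy completeness*: for each policy the algorithm might run, $\Pi$ contains a nearly greedy response. CPI runs mixtures of base policies, so it needs completeness over $\operatorname{conv}\Pi$ [15]. The booster stretches mixtures by $1/\alpha$, projects them onto the simplex, and mixes again. It needs completeness over this larger class of *policy trees*.

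In supervised learning, leaving the base class is harmless. In reinforcement learning, the current policy generates the labels of the next learning problem, so leaving the class changes the problems to be solved. This raises the question we study.

> *Under the hypotheses that suffice for a strong learner, how good a policy can be found with a weak one?*

We answer it exactly. It follows that the stronger hypothesis of [2] cannot be avoided by any algorithm, and that the factor $1/\alpha$ in it is sharp.

### 1.1 Challenges and techniques

There are three difficulties.

(a) An algorithm confined to mixtures can be too decisive at some states and poor at others. The two effects can cancel in its linearized objective, which breaks the usual gradient domination argument.

(b) A hard instance must be complete and well covered. It is then easy for CPI, so statistical lower bounds do not apply.

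(c) Any weak learner can be boosted on any single supervised problem. A hard instance must therefore give the learner no useful signal about any individual action.

For (a), we penalize decisiveness on the state distributions of earlier iterates, and restart. For (b), we end every episode with a test that only steady policies pass. Mixtures pass it only by putting weight on the optimal policy, whereas boosted policies can pass it without doing so. For (c), we cancel the influence of each action by decoys whose mass decays geometrically along the episode.

### 1.2 Our contributions

Let $V^*_\beta$ be the best value available to an agent whose action is replaced by a uniformly random one with probability $1-\beta$ at each step. Thus $V^*_1=V^*$. Call a policy tree that stretches by a factor $\lambda$ a tree of *gain* $\lambda$.

| Completeness holds over | Learner | Efficiently attainable | Intractable |
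|---|---|---|---|
| mixtures | strong | $V^*$ [9, 15] | |
| trees of gain $1/\alpha$ | $\alpha$-weak | $V^*$ [2] | |
| mixtures | $\alpha$-weak | $V^*_\alpha$ | $V^*_\beta$ for every $\beta>\alpha$ |
| trees of gain $\lambda<1/\alpha$ | $\alpha$-weak | $V^*_{\lambda\alpha}$ | $V^*_\beta$ for every $\beta>\lambda\alpha$ |

*Table 1: The last two rows are new (Theorems 6–8).*

The lower bounds apply to arbitrary algorithms and output policies. One is unconditional and treats the learner as a black box. The other gives the algorithm the learner's code and assumes $\mathsf{NP}\ne\mathsf{RP}$.

For $\lambda\alpha<1$, our upper bound needs bounded coverability in addition to the distribution mismatch condition of [2]. The hard instances satisfy both conditions.

### 1.3 Related work

Ghai and Singh [4, 5] improved the sample complexity of agnostic boosting and applied it in the framework of [2]. Sharper analyses of CPI and its variants appear in [1, 17]. We know of no earlier result on the value attainable by a weak learner under completeness over mixtures. Our inner loop adapts the boosting method of Hazan and Singh [8]. Our restart argument uses coverability in the manner of Xie et al. [20].

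The closest lower bounds drop completeness. Krishnamurthy, Li and Sekhari [10] show that agnostic policy learning with resets takes exponentially many samples. Li [11] extends this to classes that contain an optimal policy, and shows that under pushforward coverage the complexity is $\exp(\Theta(\sqrt H))$ at horizon $H$. We borrow randomly labelled latent states from [16, 10]. From [11] we borrow the idea that each block of steps is hidden by a decoy leading to a fainter copy of the problem.

Our instances satisfy exact completeness, the assumption that makes the problem tractable in those works. The new ingredients are the final test that enforces completeness, and the cancellation of single-action influences that allows blocks of constant length.

Golowich, Moitra and Rohatgi [6] and Rohatgi and Foster [13] separate reinforcement learning from regression oracles through the difficulty of exploration. In our instances the uniform policy already explores. Our separation instead resembles that between proper and improper learning [12].

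## 2 Preliminaries

**Markov decision process.** We consider a finite MDP with states $S$, actions $A$, rewards in $[0,1]$, start distribution $d_0$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. A policy is a map $\pi:S\to\Delta_A$, and $u$ is the uniform policy. We write $Q^\pi(s)\in[0,H]^A$ for the action values. The value and the normalized discounted state distribution from a start distribution $\mu$ are $V^\pi_\mu$ and $d^\pi_\mu$. We omit $\mu$ when $\mu=d_0$.

We use the performance difference lemma [9] and the smoothness of the value function [2]. For all policies $\pi,\pi'$ and $\eta\in[0,1]$,

$$V^{\pi'}-V^{\pi}=H\,\mathbb E_{d^{\pi'}}[Q^\pi\cdot(\pi'-\pi)],\tag{1}$$

$$V_\mu^{(1-\eta)\pi+\eta\pi'}\ge V_\mu^\pi+\eta H\,\mathbb E_{d^\pi_\mu}[Q^\pi\cdot(\pi'-\pi)]-4\eta^2H^3.\tag{2}$$

**Modes of accessing the MDP.** In the *episodic* model, rollouts start from $\mu=d_0$. In the *$\nu$-reset* model, they may also start from $\mu=\nu$.

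### 2.1 Weak learning

Throughout, $\Pi$ is a finite policy class that contains $u$. We state the definition of [2] in terms of gains.

**Definition 1 (Weak Learner).** An $\alpha$-weak learner receives $m(\varepsilon,\delta)$ samples from any distribution over pairs $(s,y)\in S\times[-1,1]^A$. It returns $h\in\Pi$ such that, with probability $1-\delta$,

$$\mathbb E[y\cdot(h(s)-u)]\ge\alpha\max_{h'\in\Pi}\mathbb E[y\cdot(h'(s)-u)]-\varepsilon .$$

The learner is *strong* if $\alpha=1$.

Our algorithm only uses distributions whose state marginals are mixtures of the distributions $d^\pi_\mu$. The learners in our lower bounds work for all distributions.

## 3 Algorithm & Main Results

### 3.1 Policy aggregation

For $\beta\ge0$, write $\pi^{[\beta]}=u+\beta(\pi-u)$. Let $\Gamma$ be the Euclidean projection onto $\Delta_A$, applied at each state.

**Definition 2 (Trembling Policy).** For $\beta\le1$, a policy has *steadiness $\beta$* if it takes values in $\Delta^\beta=u+\beta(\Delta_A-u)$. The best value of such a policy is $V^*_\beta$. We write $\Gamma_\beta$ for the projection onto $\Delta^\beta$.

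**Definition 3 (Policy Tree).** For $\lambda\ge1$, the policy trees of gain $\lambda$ are

$$\mathcal T_\lambda=\operatorname{conv}\{\Gamma[h^{[\lambda]}]:h\in\operatorname{conv}\Pi\}.$$

These classes increase with $\lambda$, because $u\in\Pi$. The iterates of CPI lie in $\mathcal T_1=\operatorname{conv}\Pi$, and those of [2] lie in $\mathcal T_{1/\alpha}$.

### 3.2 Main results

**Definition 4 (Policy Completeness).**

$$\mathcal E_\mu(\lambda)=\sup_{\pi\in\mathcal T_\lambda}\min_{h\in\Pi}\mathbb E_{s\sim d^\pi_\mu}\Big[\max_aQ^\pi(s,a)-Q^\pi(s)\cdot h(s)\Big].$$

**Definition 5 (Coverage).** Let $\lambda\le1/\alpha$, and let $\pi^\circ$ be an optimal policy of steadiness $\lambda\alpha$. The *distribution mismatch*, *coverability* and *mutual coverage* coefficients are

$$C_\mu=\sup_{\pi\in\mathcal T_\lambda}\Big\|\frac{d^{\pi^\circ}}{d^\pi_\mu}\Big\|_\infty,\qquad C_{\rm cov}=\sum_s\sup_{\pi\in\mathcal T_\lambda}d^\pi_\mu(s),\qquad C_{\rm mut}=\sup_{\pi,\pi'}\Big\|\frac{d^{\pi}}{d^{\pi'}}\Big\|_\infty .$$

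The last supremum is over all policies.

In the episodic model, $C_\mu$ and $C_{\rm cov}$ are at most $C_{\rm mut}$. In the reset model, $C_\nu\le H\|d^{\pi^\circ}/\nu\|_\infty$.

---

**Algorithm 1: Boosting with Restarts**

1. Set $\mathcal L=\{u\}$.
2. For each epoch $j=1,\dots,J$:
   - Set $\pi_0=u$.
   - For $t=0,\dots,T-1$, obtain $\pi'_t$ from Algorithm 2 on $(\pi_t,\mathcal L)$, and set $\pi_{t+1}=(1-\eta)\pi_t+\eta\pi'_t$.
   - Add $\pi_0,\dots,\pi_{T-1}$ to $\mathcal L$.
3. Estimate the value of each policy in $\mathcal L$ to within $\varepsilon/4$, and return the best one.

---

**Algorithm 2: Penalized Internal Boost**, on input $(\pi,\mathcal L)$

1. Let $\beta=\lambda\alpha$ and $z_0=u$. Let $\sigma$ be the average of $d^{\tilde\pi}_\mu$ over $\tilde\pi\in\mathcal L$.
2. For $i=1,\dots,N$:
   - Let $p(s)=\Lambda\,(z_{i-1}(s)-\Gamma_\beta[z_{i-1}(s)])$.
   - Generate each example by a fair coin. On heads, use $(s,\widehat Q-p(s))$, with $(s,\widehat Q)$ from the sampler for $\pi$. On tails, use $(s,-p(s))$ with $s\sim\sigma$.
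   - Divide the labels by $B=|A|H+\Lambda\lambda$, and call the weak learner with accuracy $\varepsilon_W$ to get $h_i$.
   - Set $z_i=(1-\eta_i)z_{i-1}+\eta_ih_i^{[\lambda]}$, where $\eta_i=2/(i+1)$.
3. Return $\Gamma[z_N]$.

---

**Theorem 6.** *Let $1\le\lambda\le1/\alpha$ and $\varepsilon,\delta\in(0,1)$. In either access model, with probability $1-\delta$, Algorithm 1 returns $\bar\pi\in\mathcal T_\lambda$ with*

$$V^{\bar\pi}\ge V^*_{\lambda\alpha}-\lambda\alpha\,HC_\mu\,\mathcal E_\mu(\lambda)-\varepsilon .$$

*The number of weak learner calls and their inverse accuracy are $\mathrm{poly}(C_\mu,C_{\rm cov},H,|A|,\lambda,1/\varepsilon)$. If $m$ is polynomial, so is the number of episodes.*

For $\lambda=1$ the output is a plain mixture of base policies. For $\lambda=1/\alpha$ one epoch suffices, coverability is not needed, and we recover the accuracy guarantee of [2].

We next show that the level $\lambda\alpha$ cannot be raised, even under very generous conditions. Fix $\alpha\in(0,1)$, $\lambda\ge1$ and $\beta\in(\lambda\alpha,1]$, and put

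$$c=\beta-\lambda\alpha,\qquad b=\frac{c}{1-\alpha}\in(0,1].$$

An *instance* consists of an MDP, a class $\Pi$ and an $\alpha$-weak learner. Call it **favorable** if it has two actions, every state has value at most $1$ under every policy, and the following hold.

1. A single $\pi^*\in\Pi$ is greedy for $Q^\pi$ at every state, for every $\pi\in\mathcal T_\lambda$. In particular, $\pi^*$ is optimal and $\mathcal E_\mu(\lambda)=0$ for all $\mu$.
2. $C_{\rm mut}\le3H^2$.
3. $\log|\Pi|=O(H^2)$ and $m(\varepsilon,\delta)=O(\log(|\Pi|/\delta)/\varepsilon^2)$.
4. $V^*_\beta\ge0.8$.

A *black-box* algorithm learns about $\Pi$ only through the weak learner. It may submit arbitrary datasets, receives the full table of each returned policy, and has unlimited computation.

**Theorem 7.** *There is an absolute constant $K_0$ with the following property. Suppose that*

$$n=\Big\lfloor\frac{(\beta-\lambda\alpha)^2}{K_0(1-\alpha)}\,H\Big\rfloor\ \ge\ K_0\log(2/b).$$

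*Then every black-box algorithm that uses at most $2^{n/2}$ episodes and learner calls in total returns a policy of expected value at most $0.2$ on some favorable instance of horizon $H$.*

**Theorem 8.** *Fix rational $\alpha,\lambda,\beta$ as above. Suppose an algorithm receives episodic access to the MDP, a circuit that evaluates the members of $\Pi$ by index, and the code of a polynomial-time weak learner. If it runs in polynomial time and outputs a policy circuit of expected value at least $0.2$ on every such favorable instance, then $\mathsf{NP}=\mathsf{RP}$.*

Both theorems also hold with resets to $\nu=d^u$, which one episode can simulate. This $\nu$ covers every policy to within a factor $3H^2$.

With a strong learner for the same class, CPI solves every favorable instance in polynomially many episodes. So weak and strong learners are not interchangeable. The next corollary locates, up to a logarithmic factor, how strong the learner has to be.

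**Corollary 9.** *Consider the episodic model with values in $[0,1]$, $\mathcal E_{d_0}(1)=0$, $C_{\rm mut}\le3H^2$ and polynomial $m$. If $1-\alpha\le\varepsilon/(2H)$, an $\varepsilon$-optimal policy can be found with polynomial resources. If $1-\alpha=\omega(\log H/H)$, no black-box algorithm achieves expected suboptimality below $0.6$ with polynomial resources.*

*Proof.* Apply (1) to an optimal policy $\pi$ and $\pi'=\pi^{[\alpha]}$. This gives $V^*-V^*_\alpha\le(1-\alpha)H$, so the first claim follows from Theorem 6. The second is Theorem 7 with $\lambda=\beta=1$, where $b=1$ and $n=\Omega((1-\alpha)H)$. ∎

### 3.3 Trajectory sampler

We use a bounded variant of the sampler in [2]. Run $\pi$ from $\mu$, stopping with probability $1-\gamma$ at each step, to get $s\sim d^\pi_\mu$. Play a uniform action $a$ and continue with $\pi$. Stop with probability $1-\gamma$ after each action, and let $r$ be the last reward.

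Let $\widehat Q$ equal $|A|Hr$ in coordinate $a$ and zero elsewhere. Then $\mathbb E[\widehat Q\mid s]=Q^\pi(s)$ and $\|\widehat Q\|_\infty\le|A|H$.

## 4 Sketch of the analysis

**Reaching steadiness $\lambda\alpha$.** After stretching by $\lambda$, a weak policy does as well on its linear objective as any base policy shrunk to steadiness $\lambda\alpha$. The inner loop therefore competes with those shrunken policies on concave objectives too. We use this to match their advantage while staying near $\Delta^{\lambda\alpha}$ on previously visited states.

An iterate can stray far from $\Delta^{\lambda\alpha}$ on its own state distribution only by visiting new states. Coverability limits how often this happens. In an epoch where it does not, gradient domination applies.

**Making a hard problem complete.** An episode is a guessing game followed by a *gate*. Reward requires winning the game and then playing a known action with steadiness close to $\beta$. The class consists of an optimal policy $\pi^*$ and many policies of steadiness $\alpha$.

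A tree of gain $\lambda$ can pass the gate only if it puts weight on $\pi^*$. It then guesses well, and $\pi^*$ is greedy for it. All other trees have exponentially small action gaps in the game, and a tiny bonus makes $\pi^*$ greedy for them too. A booster can pass the gate by stretching further, but this teaches it nothing about the game.

**Hiding the game.** The game is an *exam*, which asks for slightly more than half of a block of guesses to be right. Coverage forces us to start some episodes partway through an exam, and these episodes would leak answers. We cancel the leak with *masks*, in which passing is punished by a second exam.

This punishment costs almost nothing to a policy that guesses well, so completeness survives. The second exam is rarer than the first and is hidden in the same way. After $n$ blocks, the remaining signal is at most $2^{-n}$.

## 5 Conclusions

With an $\alpha$-weak learner and completeness up to gain $\lambda$, the efficiently attainable benchmark is the optimal value at steadiness $\min\{1,\lambda\alpha\}$. Several questions remain.

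- Can coverability be removed from Theorem 6 when $\lambda\alpha<1$? We also have not optimized its polynomial.
- Our hard classes are built for the purpose, and they tie together a policy's behavior at different times. Does the separation hold for decision trees, or for classes that are products over time steps?
- Does the threshold persist when the algorithm can return to a state it has visited?

## A Analysis of Boosting with Restarts (Proof of Theorem 6)

Let $\beta=\lambda\alpha$, and let $\operatorname{dist}(\cdot)$ denote Euclidean distance to $\Delta^\beta$. Put $\varepsilon'=\varepsilon/(8HC_\mu)$ and

$$T=\Big\lceil\frac{16H^2}{\varepsilon'^2}\Big\rceil,\qquad \eta=\frac1{2H\sqrt T},\qquad J=\Big\lceil\frac{2H\sqrt{|A|}\,C_{\rm cov}}{\varepsilon'}\Big\rceil,$$

$$\Lambda=\frac{16|A|H^3J^2T^2}{\varepsilon'^2},\qquad N=\Big\lceil\frac{16\Lambda\lambda^2}{\varepsilon'}\Big\rceil,\qquad\varepsilon_W=\frac{\varepsilon'}{4\lambda B}.$$

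Allow each of the $JTN$ learner calls failure probability $\delta/(2JTN)$, and allow the final estimates total failure probability $\delta/2$. Assume that nothing fails. The following claim is proved in Appendix E.

**Claim 10.** *The output $\pi'$ of Algorithm 2 lies in $\mathcal T_\lambda$ and satisfies*

$$\mathbb E_{d^\pi_\mu}[Q^\pi\cdot\pi']\ge\max_{h\in\Pi}\mathbb E_{d^\pi_\mu}[Q^\pi\cdot h^{[\beta]}]-2\varepsilon',\qquad \mathbb E_\sigma[\operatorname{dist}(\pi')]\le2\sqrt{H/\Lambda}.$$

**Choosing an epoch.** Let $M_j(s)$ be the maximum of $d^\pi_\mu(s)$ over the list $\mathcal L$ after $j-1$ epochs. These functions increase with $j$ and have total mass at most $C_{\rm cov}$. Hence some epoch $j\le J$ has $\|M_{j+1}-M_j\|_1\le C_{\rm cov}/J$.

Let $\pi$ be one of $\pi_0,\dots,\pi_{T-1}$ in this epoch. By Claim 10 and convexity of $\operatorname{dist}$, we have $\mathbb E_\sigma[\operatorname{dist}(\pi)]\le2\sqrt{H/\Lambda}$. Also $d^\pi_\mu\le M_{j+1}$, $M_j\le JT\sigma$, and $\operatorname{dist}(\pi(s))\le1$. Therefore

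$$\mathbb E_{d^\pi_\mu}[\operatorname{dist}(\pi)]\le2JT\sqrt{H/\Lambda}+\frac{C_{\rm cov}}J\le\frac{\varepsilon'}{H\sqrt{|A|}}.\tag{3}$$

**Choosing an iterate.** Sum (2) over this epoch and use $0\le V_\mu\le H$. Some iterate $\pi=\pi_t$ satisfies

$$\mathbb E_{d^\pi_\mu}[Q^\pi\cdot(\pi'_t-\pi)]\le\frac1{\eta T}+4\eta H^2=\frac{4H}{\sqrt T}\le\varepsilon'.\tag{4}$$

**Gradient domination.** Let $g(s)=\max_{p\in\Delta^\beta}Q^\pi(s)\cdot(p-\pi(s))$. For every $h\in\Pi$,

$$\max_{p\in\Delta^\beta}Q^\pi(s)\cdot p-Q^\pi(s)\cdot h^{[\beta]}(s)=\beta\Big(\max_aQ^\pi(s,a)-Q^\pi(s)\cdot h(s)\Big).$$

Since $\pi\in\mathcal T_\lambda$, Definition 4, Claim 10 and (4) give $\mathbb E_{d^\pi_\mu}[g]\le\beta\mathcal E_\mu(\lambda)+3\varepsilon'$.

Taking $p=\Gamma_\beta[\pi(s)]$ shows that $g(s)\ge-H\sqrt{|A|}\operatorname{dist}(\pi(s))$. By (3), the positive part of $g$ satisfies $\mathbb E_{d^\pi_\mu}[g_+]\le\beta\mathcal E_\mu(\lambda)+4\varepsilon'$. Now (1) gives

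$$V^*_\beta-V^\pi\le H\,\mathbb E_{d^{\pi^\circ}}[g_+]\le HC_\mu\,\mathbb E_{d^\pi_\mu}[g_+]\le\beta HC_\mu\mathcal E_\mu(\lambda)+\varepsilon/2 .$$

The final selection loses at most another $\varepsilon/2$. It takes $\tilde O(JTH^2/\varepsilon^2)$ episodes, and each training example takes one episode. ∎

## B The Hard Instances

The actions are $\pm1$. We identify a policy with its *bias* $\pi(s)=\mathbb E[a\mid s]$. Then $u=0$, $\pi^{[\beta]}=\beta\pi$, and $\Gamma$ clips to $[-1,1]$.

**Parameters.** Let $n\ge8$ and $\kappa=\lceil16/b\rceil$. Let $\ell\ge8\kappa^2$ be a multiple of $2\kappa$. Set

$$\tau=\frac\ell2+\frac\ell\kappa,\qquad G=n\ell,\qquad\xi=\frac{2^{-n}}G,\qquad L=\Big\lceil\frac{70}{bc}\ln\frac1\xi\Big\rceil,\qquad U=G4^n,$$

and take any $H\ge10(G+L+1)$, so that $\gamma^{G+L+1}\ge0.9$. Define

$$q=\Pr[\mathrm{Bin}(\ell,\tfrac12)\ge\tau],\qquad\rho=\binom{\ell-1}{\tau-1}\Big/\binom{\ell-1}{\ell/2-1}=\prod_{i=0}^{\ell/\kappa-1}\frac{\ell/2-i}{\ell/2+i}.$$

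Both are at most $\omega:=e^{1-\ell/\kappa^2}<10^{-3}$. For $q$ this is Hoeffding's inequality. For $\rho$, bound the $i$th factor by $e^{-2i/\ell}$.

**Dictionary.** We are given a finite set $X$, functions $f_{t,j}:X\to\{\pm1\}$ for $t\in[G]$ and $j\in[D]$, and *keys* $\theta_t\in[D]$. Write $g_t=f_{t,\theta_t}$ and $f_{t,\perp}=0$. The dictionary is *incoherent* if $|\mathbb E_x[f_{t,j}(x)g_t(x)]|\le b/4$ for all $t$ and $j\ne\theta_t$, where $x$ is uniform.

**The game.** The game has $n$ blocks of $\ell$ steps. At step $t$, the latent state $\zeta$ is one of the following:

- *won* or *lost*;
- $(\text{exam},r)$ or $(\text{mask},r)$, with a *debt* $r\in\{0,\dots,\tau\}$;
- a waiting *ticket* $(t',\zeta')$ with $t'>t$, which turns into $\zeta'$ at step $t'$.

Let $Z_t$ be this set, and let $\psi_t$ be a bijection from $Z_t\times[U]$ to $[\,|Z_t|U\,]$. The MDP state is $(t,x_t,\psi_t(\zeta,i))$, where $x_t\in X$ and $i\in[U]$ are fresh and uniform. We call its last coordinate the *label*. The label determines $\zeta$, so the process is Markov.

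Let $R_t=\mathbf 1[a_t=g_t(x_t)]$. After step $t$, independently with probability $\xi$, the game is *interrupted*. The agent then moves to the *goal* if $R_t=1$, and to the *sink* otherwise.

Without an interruption, a debt $r$ becomes $\max\{r-R_t,0\}$, while *won* and *lost* persist. At the end of a block, debts are settled as follows.

| | Debt zero | Debt positive |
|---|---|---|
| exam | won | lost |
| mask | $(\text{exam},\tau)$ in the next block; won if this is block $n$ | won with probability $\frac12+q$, otherwise lost |

After step $G$, *won* leads to the gate state $(1,0)$ and *lost* leads to the sink.

**The gate.** Its states are $(i,e)$ with $0\le e<i\le L$. Each action increments $i$, and the action $-1$ also increments $e$. After the action at $i=L$, the agent moves to the goal if $e\le(\frac{1-\beta}2+\frac c8)L$, and to the sink otherwise.

The goal pays $1$ and leads to the sink, which is absorbing. There are no other rewards.

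**Start distribution.** With probability $0.01$, the episode starts uniformly among the gate states and the goal. Otherwise it starts at step 1 of the game, holding a ticket. With $p_k=2^{-k}/(100\ell^2)$, the unconditional probabilities of the tickets are as follows.

| Ticket | Probability |
|---|---|
| main ticket: $(\text{exam},\tau)$ at step 1 | $m_1=0.9$ |
| $(\text{exam},r)$ at step $t$, for each $r$ and each $t$ in block $k$ | $p_k$ |
| $(\text{mask},r)$ at step $t$, for each $r$ and each $t$ in block $k$ | $2p_k$ |
| $(\text{mask},\ell/2)$ at the first step of block $k$, in addition | $2\rho m_k$ |
| won at step 1 | $0.01$ |
| lost at step 1 | the remainder |

It remains to define $m_k$ for $k\ge2$. Given $R\in\{0,1\}^G$, let $\mathsf B_k(R)$ be the total probability of the block-$k$ mask tickets whose debt $R$ clears. Set $m_{k+1}=\mathbb E[\mathsf B_k]$ for uniform $R$.

Let $\bar{\mathsf B}_k$ be the total probability of all block-$k$ mask tickets. If $m_k\le2^{1-k}$, then

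$$m_{k+1}\le\bar{\mathsf B}_k\le2\ell^2p_k+2\rho m_k\le2^{-k}/40.\tag{5}$$

So (5) holds for all $k$ by induction, and the remainder in the table is at least $0.04$.

**Policies and learner.** The policy $\pi^*$ has bias $g_t(x_t)$ in the game and bias $1$ elsewhere. For $j\in([D]\cup\{\perp\})^G$ and $v\in\{0,\alpha\}$, the policy $h_{j,v}$ has bias $\alpha f_{t,j_t}(x_t)$ in the game and bias $v$ elsewhere. Let

$$\Pi_0=\{h_{j,v}\},\qquad\Pi=\Pi_0\cup\{\pi^*\}.$$

The weak learner maximizes the empirical gain over $\Pi_0$. It chooses $v$ and each $j_t$ separately, breaking ties in a fixed order.

The following lemmas are proved in Appendix E.

**Lemma 11.** *If the dictionary is incoherent, the instance is favorable for every choice of the $\psi_t$.*

Let $\mathsf T_k$ and $\mathsf M_k$ indicate that block $k$ of $R$ contains at least $\tau$ ones and at least $\ell/2$ ones, respectively. Put $\mathsf T_{n+1}=1$. Let $\Phi(R)$ be the probability of drawing a ticket and ending in *won*, when the bits are fixed to $R$ and there are no interruptions.

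**Lemma 12.** *With $\Phi_0=0.01+(\frac12+q)\sum_k\bar{\mathsf B}_k$,*

$$\Phi=\Phi_0+m_1\mathsf T_1+\sum_{k=1}^n\mathsf B_k(\mathsf T_{k+1}-q)-\rho\sum_{k=1}^nm_k\mathsf M_k.\tag{6}$$

*For uniform $R$ and every $t$, we have $|\mathbb E[\Phi\mid R_t]-\mathbb E\Phi|\le2^{-n}/40$.*

An *ideal* episode is like a real one, except in the game. There the agent sees $G$ independent uniform contexts and labels. It then enters the gate with probability $\Phi(R)/0.99$, and the sink otherwise.

**Lemma 13.** *Fix the dictionary and keys, and draw the $\psi_t$ uniformly and independently. For an algorithm that plays $K\le2^n$ episodes, the real and ideal transcripts are within total variation distance $3K2^{-n}$.*

Finally, an uninterrupted episode with the main ticket can reach the goal only by passing the first exam. So every policy satisfies

$$V^\pi\le0.1+2^{-n}+\Pr\nolimits^\pi[\text{block 1 is completed with }\mathsf T_1=1].\tag{7}$$

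## C Black-Box Lower Bound (Proof of Theorem 7)

Take $\ell=8\kappa^2$, $D=2^n$ and $X=[U]$. Since $c\le b$ and $n\ge K_0\log(2/b)$, we have $G+L=O(n/(bc))$. So $H\ge10(G+L+1)$ once $K_0$ is large.

Draw all the $f_{t,j}$, $\theta_t$ and $\psi_t$ uniformly and independently. Random hypotheses have been used in boosting lower bounds since [3].

Append to the algorithm one episode of its output policy. It now uses at most $K=2^{n/2}+1$ episodes and calls. By Lemma 13, we may make all episodes ideal at a cost of $3K2^{-n}$.

**Hybrids.** Call this experiment World 0. For $t\in[G]$, World $t$ is the same, except that the learner may not select $\theta_{t'}$ at any step $t'\ne t$. Let $F_t$ be the event that some call selects $j_t=\theta_t$.

Run all worlds on the same randomness. They agree until the learner of World 0 first selects a key. If it selects $\theta_t$ in that call, then so does the learner of World $t$, which has the same dataset and the same options at step $t$. Therefore

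$$\Pr\nolimits_0\Big[\bigcup_tF_t\Big]\le\sum_t\Pr\nolimits_t[F_t],$$

and outside the event on the left, Worlds 0 and $G$ agree throughout.

**World $t$.** For $t'\ne t$, the random function $g_{t'}$ is consulted only at the contexts drawn in episodes. With probability at least $1-GK^2/U\ge1-K2^{-n}$, no context repeats at the same step. At a cost of $K2^{-n}$, we may therefore replace all the $R_{t'}$ with $t'\neq t$ by fresh fair bits that the algorithm does not see.

By Lemma 12, the probability of entering the gate, given the transcript and $R_t$, is then within $2^{-n}$ of $\mathbb E\Phi/0.99$. We replace it by this constant at a further cost of $K2^{-n}$.

The resulting experiment never uses $\theta_t$. So the at most $K$ indices selected at step $t$ include $\theta_t$ with probability at most $K/D$. Hence $\Pr_t[F_t]\le3K2^{-n}$.

**Conclusion.** Step $G$ is not in block 1. So the first replacement also shows that, in World $G$, the last episode has $\mathsf T_1=1$ with probability at most $q+K2^{-n}$. By (7),

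$$\mathbb E[V^{\bar\pi}]\le0.1+q+2^{-n}+(3G+4)K2^{-n}\le0.15$$

for large $K_0$.

By Hoeffding's inequality, incoherence fails with probability at most $2GDe^{-Ub^2/32}\le1/4$. Conditioned on incoherence, the expected value is at most $0.15/0.75=0.2$. Some incoherent instance therefore has expected value at most $0.2$, and it is favorable by Lemma 11. ∎

## D Computational Lower Bound (Proof of Theorem 8)

By [19], $\mathsf{NP}=\mathsf{RP}$ follows if a randomized polynomial-time algorithm finds the satisfying assignment of any uniquely satisfiable formula with constant probability. Let $\varphi$ be such a formula on $n$ variables, with $n$ large, and let $w$ be its assignment. We encode $w$ by a Reed–Solomon code concatenated with a Hadamard code, and decode in the standard way (see [18]).

**The instance.** Let $\mathbb F$ be a field of characteristic two and size $D\in(4\kappa^4n,8\kappa^4n]$. Identify both $X$ and $[D]$ with $\mathbb F$. Let $f_{t,j}=\chi_j$, where the $\chi_j$ are the additive characters of $\mathbb F$. They are orthogonal, so the dictionary is incoherent.

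Take $\ell=8\kappa^2nD^2$ and $H=10(G+L+1)=\mathrm{poly}(n)$. Then $\omega\le2^{-n}$. Assign a point $y_t\in\mathbb F$ to each step, using each point $\ell/D$ times in every block. Let $P_w$ be the polynomial whose coefficients are the bits of $w$, and set $\theta_t=P_w(y_t)$. The $\psi_t$ are uniformly random.

The weak learner tries $D+1$ options per step, so it runs in polynomial time. It does not depend on $w$.

A circuit for $\Pi$ can be built from $\varphi$ alone. An index $(j,v)$ names $h_{j,v}$. An index $w'\in\{0,1\}^n$ names $u$ if $\varphi(w')=0$. Otherwise it names the policy with bias $\chi_{P_{w'}(y_t)}(x_t)$ in the game and $1$ elsewhere, which is $\pi^*$.

**A passed block reveals $w$.** Call a block *balanced* if each pair $(y,x)$ occurs at most $2\ell/D^2$ times in it. By a Chernoff bound, all blocks of polynomially many episodes are balanced with probability $1-o(1)$.

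For a balanced block, define

$$\operatorname{cor}(y,j)=\frac D\ell\sum_{t\text{ in the block}:\ y_t=y}a_t\chi_j(x_t)\in[-1,1].$$

This equals $\sum_xc_y(x)\chi_j(x)$ for coefficients with $|c_y(x)|\le2/D$. Parseval's identity gives $\sum_j\operatorname{cor}(y,j)^2\le4$. So at most $4\kappa^2D$ pairs $(y,j)$ have $\operatorname{cor}(y,j)\ge1/\kappa$.

If the block has $\mathsf T_k=1$, the average of $\operatorname{cor}(y,P_w(y))$ over $y$ is at least $2/\kappa$. So the graph of $P_w$ contains at least $D/\kappa$ of these pairs.

Given $M$ points of $\mathbb F^2$, the algorithm of [7] lists in polynomial time all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{nM}$ of the points. Since $D/\kappa>\sqrt{4\kappa^2Dn}$, the list contains $P_w$. We identify $w$ by evaluating $\varphi$.

**The reduction.** Run the supposed algorithm, followed by one episode of its output policy. Supply ideal episodes with $\Phi_0$ in place of $\Phi(R)$. This takes polynomial time and does not use $w$. Apply the decoder to every block.

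While $\mathsf T_1=\dots=\mathsf T_n=0$, equations (5) and (6) give $|\Phi-\Phi_0|\le2^{-n}+3\omega\le4\cdot2^{-n}$. Together with Lemma 13, this couples the simulation to the real interaction, with error $o(1)$, up to and including the first block that has $\mathsf T_k=1$.

By (7), the real interaction contains such a block with probability at least $0.1-2^{-n}$. So the reduction finds $w$ with probability at least $0.1-o(1)$. ∎

## E Proofs of Supporting Claims

### E.1 Internal boosting (Claim 10)

Since $\eta_1=1$, we have $z_N=h^{[\lambda]}$ for some $h\in\operatorname{conv}\Pi$. So $\pi'\in\mathcal T_\lambda$. Consider the concave function

$$F(z)=\mathbb E_{d^\pi_\mu}\Big[Q^\pi\cdot z-\frac\Lambda2\operatorname{dist}(z)^2\Big]-\frac\Lambda2\,\mathbb E_\sigma[\operatorname{dist}(z)^2].$$

The gradient of $\frac12\operatorname{dist}^2$ is $z-\Gamma_\beta[z]$, which is $1$-Lipschitz. So the unscaled examples $(s,y)$ of round $i$ satisfy $\langle\nabla F(z_{i-1}),v\rangle=2\,\mathbb E[y\cdot v(s)]$ for every direction $v$. They also satisfy $\|y\|_\infty\le B$, because $\operatorname{dist}(z_{i-1}(s))\le\|z_{i-1}(s)-u\|_2\le\lambda$.

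Fix $h\in\Pi$. Multiplying the weak learning guarantee by $2\lambda B$ gives

$$\langle\nabla F(z_{i-1}),\,h_i^{[\lambda]}-h^{[\beta]}\rangle\ge-2\lambda B\varepsilon_W=-\varepsilon'/2 .$$

At every state, $\|h_i^{[\lambda]}-z_{i-1}\|_2^2\le2\lambda^2$. By smoothness and concavity, the gaps $e_i=F(h^{[\beta]})-F(z_i)$ satisfy

$$e_i\le(1-\eta_i)e_{i-1}+\eta_i\varepsilon'/2+2\Lambda\lambda^2\eta_i^2 .$$

Induction gives $e_i\le\varepsilon'/2+8\Lambda\lambda^2/(i+1)$. Hence $e_N\le\varepsilon'$.

Since $\Delta^\beta\subseteq\Delta_A$, we have $\|z-\Gamma[z]\|_2\le\operatorname{dist}(z)$. So at every state

$$Q^\pi\cdot(z-\Gamma[z])-\frac\Lambda2\operatorname{dist}(z)^2\le H\sqrt{|A|}\operatorname{dist}(z)-\frac\Lambda2\operatorname{dist}(z)^2\le\frac{H^2|A|}{2\Lambda}\le\varepsilon'.$$

The penalties vanish at $h^{[\beta]}$, and therefore

$$\mathbb E_{d^\pi_\mu}[Q^\pi\cdot\pi']-\frac\Lambda2\,\mathbb E_\sigma[\operatorname{dist}(z_N)^2]\ge\mathbb E_{d^\pi_\mu}[Q^\pi\cdot h^{[\beta]}]-2\varepsilon'.$$

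This gives the first inequality of the claim. It also gives $\frac\Lambda2\mathbb E_\sigma[\operatorname{dist}(z_N)^2]\le H+2\varepsilon'\le2H$. The map $\Gamma$ is nonexpansive and fixes $\Delta^\beta$, so $\operatorname{dist}(\pi')\le\operatorname{dist}(z_N)$. Jensen's inequality gives the second inequality. ∎

### E.2 The instances are favorable (Lemma 11)

Values are at most $1$, because the goal is visited at most once. We begin with two observations.

**Steadiness at the gate forces accuracy in the game.** Every $\pi\in\mathcal T_\lambda$ ignores labels and has a constant bias $v$ outside the game. We claim that for every $t$,

$$\mathbb E_x[\pi(t,x)g_t(x)]\ge\frac{v-\lambda\alpha}{1-\alpha}-\frac b4.\tag{8}$$

The inequality is affine in $\pi$. So it suffices to treat $\pi=\Gamma[z]$, where $z=w_*\pi^*+\sum_{h\in\Pi_0}w_hh$ has nonnegative weights that sum to $\lambda$.

Put $\hat w=(v-\lambda\alpha)/(1-\alpha)$. From $v\le w_*+\alpha(\lambda-w_*)$ we get $w_*\ge\hat w$. Let

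$$\Xi(x)=\alpha\sum_{h:\ j_t\ne\theta_t}w_hf_{t,j_t}(x)g_t(x).$$

The terms with $j_t=\theta_t$ contribute nonnegatively to $zg_t$, so $zg_t\ge\hat w+\Xi$. Moreover,

$$\hat w+\Xi\le\hat w+\alpha(\lambda-\hat w)=v\le1 .$$

Clipping is odd and monotone, and it does not decrease a number that is at most $1$. Hence $\pi g_t\ge\hat w+\Xi$. Incoherence gives $\mathbb E\,\Xi\ge-\lambda\alpha b/4\ge-b/4$, which proves (8).

Under $\pi$, the bits $R_t$ are independent of each other and of the ticket. Call $\pi$ *steady* if $v\ge\beta-c/2$. For steady $\pi$, (8) gives

$$\Pr[R_t=1]\ge\frac12+\frac b8\ge\frac12+\frac2\kappa .$$

By Hoeffding's inequality, $\Pr[\mathsf T_k=1]\ge1-\omega$ for every $k$.

**The gate is sharp.** For $p\le(1-\alpha)/2$, Bernstein's inequality bounds the probability of each one-sided deviation of $\mathrm{Bin}(L,p)$ by at least $cL/8$ by

$$\exp\Big(-\frac{L(c/8)^2}{2p+c/12}\Big)\le e^{-Lbc/70}\le\xi .$$

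Here we used $c\le1-\alpha$. The choice $p=\frac{1-\beta}2$ shows that $\beta\pi^*$ passes the gate from $(1,0)$ with probability at least $1-\xi$. The choice $p=\frac{1-\beta}2+\frac c4$ shows that a tree that is not steady passes it with probability at most $\xi$.

**Condition 1.** Fix $\pi\in\mathcal T_\lambda$. The value of a gate state $(i,e)$ is nonincreasing in $e$, so the action $+1$ is greedy there. At the goal and the sink the actions are equivalent.

At a game state $s$ of step $t$, later interruptions contribute equally to both actions. Thus

$$Q^\pi(s,g_t(x_t))-Q^\pi(s,-g_t(x_t))=\gamma\xi+(\gamma(1-\xi))^{G-t+1}\,W\,(P_1-P_0).$$

Here $W$ is the value of the gate state $(1,0)$. The number $P_i$ is the probability of ending in *won* from $s$, given $R_t=i$ and no interruption.

If $\pi$ is not steady, then $W\le\xi$, so the right side is nonnegative.

Suppose $\pi$ is steady. Setting $R_t=1$ can only increase the chance of clearing a debt. Clearing an exam wins. Clearing a mask wins with probability at least $1-\omega$, which exceeds the probability $\frac12+q$ obtained by failing it. In the other latent states $R_t$ has no effect. So $P_1\ge P_0$, and $\pi^*$ is greedy in this case too.

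**Condition 2.** Each state other than the sink is visited at most once, by time $G+L$. Its occupancy under any policy is therefore between $0.9/H$ and $1/H$ times its visit probability. The sink has occupancy at least $0.9$.

Interruptions, contexts and the choice of label within a latent state do not depend on the policy. So it suffices to compare the probabilities of the latent states, given no interruption, and of the gate states.

- A waiting ticket has the same probability under all policies.
- *Won* and *lost* each have probability at least $0.01$.
- An exam or mask state in block $k$ has probability at least $p_k$. Its probability is at most $1$ for $k=1$, and at most $\bar{\mathsf B}_{k-1}+\ell^2p_k+\bar{\mathsf B}_k\le2^{1-k}$ for $k\ge2$. The ratio is at most $200\ell^2$.
- Each gate state, and the goal, is visited with probability at least $0.01/L^2$.

Hence $C_{\rm mut}\le\max\{200\ell^2,100L^2\}/0.9\le3H^2$.

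**Condition 3.** The class $\Pi_0$ contains $u$ and $\alpha\pi^*$. Its best gain is therefore nonnegative, and at least $\alpha$ times the best gain in $\Pi$. Hoeffding's inequality and a union bound over $\Pi_0$ give the stated $m$. Both of our dictionaries have $\log D=O(H)$, so $\log|\Pi|=O(G\log D)=O(H^2)$.

**Condition 4.** The policy $\beta\pi^*$ has steadiness $\beta$, lies in $\mathcal T_\lambda$, and is steady. Counting only the main ticket, its value is at least

$$0.9\,(1-2^{-n})(1-\omega)(1-\xi)\,\gamma^{G+L}\ge0.8 .\qquad∎$$

### E.3 Cancellation (Lemma 12)

Let $\mathsf A_k(R)$ be the total probability of the block-$k$ exam tickets, other than the main ticket, whose debt $R$ clears. By construction, $\mathsf B_k=2\mathsf A_k+2\rho m_k\mathsf M_k$. The settlement rules give

$$\Phi=0.01+m_1\mathsf T_1+\sum_{k=1}^n\Big[\mathsf A_k+\mathsf B_k\mathsf T_{k+1}+\big(\tfrac12+q\big)(\bar{\mathsf B}_k-\mathsf B_k)\Big].$$

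Substituting $\mathsf A_k-\mathsf B_k/2=-\rho m_k\mathsf M_k$ yields (6).

Now let $R$ be uniform, let $t$ lie in block $k$, and condition on $R_t$. For $i<n$ with $i+1\ne k$, the term $\mathsf B_i(\mathsf T_{i+1}-q)$ has conditional mean zero, because $\mathsf T_{i+1}$ is independent of $(\mathsf B_i,R_t)$. For $i+1=k$, its conditional mean is $m_k\,\mathbb E[\mathsf T_k-q\mid R_t]$. So, up to an additive constant,

$$\mathbb E[\Phi\mid R_t]=m_k\,\mathbb E[\mathsf T_k-\rho\mathsf M_k\mid R_t]+(1-q)\,\mathbb E[\mathsf B_n\mid R_t].$$

Changing $R_t$ from $0$ to $1$ changes the first expectation by

$$2^{1-\ell}\left[\binom{\ell-1}{\tau-1}-\rho\binom{\ell-1}{\ell/2-1}\right]=0 .$$

The second term lies in $[0,2^{-n}/40]$ by (5). ∎

### E.4 Labels carry no information (Lemma 13)

Interruptions occur with total probability at most $KG\xi=K2^{-n}$, so we remove them at that cost.

Neither $\Pi$ nor the learner depends on the $\psi_t$, so we can reveal these bijections as they are used. At each of the at most $KG$ game steps, the pair $(\zeta,i)$ has been used before at that step with probability at most $K/U$. Otherwise its label is uniform among the unused labels, which is within $K/U$ of uniform. Making all labels independent and uniform therefore costs at most $2GK^2/U\le2K2^{-n}$.

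After this change, the observations and actions during a game are independent of its ticket. Given them, the game ends in *won* with probability $\Phi(R)/0.99$. This is an ideal episode. ∎
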